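# Exact Local Iteration Bias and a Participation Threshold for Scheduling in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wireless federated learning (FL) aggregates only a scheduled group of devices in each epoch. Chen et al. bounded the resulting deviation from centralized learning by the collective gradient divergence (CGD) of the group, a sampling term, and a local iteration bias that does not depend on the schedule. For convex losses, we replace this bound by one that is exact in the absence of sampling noise. The key fact is that, given the initial gradient, the outcome of $\tau$ local steps lies in an explicit ball whose entire boundary is attainable. We then show that the effect of the bias on the loss does depend on the schedule. When a fraction $m$ of the devices is scheduled, we find the exact coefficient of the bias in the error floor. It vanishes if and only if $m\ge1-1/\tau$. Finally, we prove matching upper and lower bounds on the convergence rate. With zero CGD and no noise, the optimally tuned worst-case error after $J$ epochs is $\Theta(J^{-2/3})$ from this threshold upward and $\Theta(J^{-1/2})$ below it.

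## I. Introduction

In federated learning (FL), devices improve a shared model on their own data and a server averages the results [1]. A wireless uplink usually carries only some of these models before the deadline. Because the devices hold different data, the choice of uploading devices affects the quality of training.

Chen et al. [2] proposed to judge this choice by the *collective gradient divergence* (CGD) $\Delta^{(j)}$. This is the distance, at the broadcast model, between the mean gradient of the scheduled group $\Pi^{(j)}$ and the global gradient. Their main theorem bounds the federal-central (FC) difference $U_j$ between a federated epoch and a centralized step:

$$
\mathbb E[U_j]\le \tfrac12\tau(\tau-1)\eta^2\beta g+\eta\tau\Big(\frac{\sigma}{\sqrt{|\Pi^{(j)}|b}}+\Delta^{(j)}\Big).\tag{1}
$$

The first term is printed in [2] with $\eta$ in place of $\eta^2$, because a factor $\eta$ is dropped in Appendix D there. We compare with the corrected form (1).

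In (1), the bias caused by local iterations grows quadratically in $\tau$ and is the same for every schedule. We determine how large this bias can be and how much of it reaches the loss. We use the same algorithm and assumptions, and our contributions are the following.

(1) We find the exact worst-case FC difference of noiseless training, for every configuration of device gradients, every $\tau$ and every $\eta\le1/\beta$. With noise, the sampling term of (1) improves by a factor $\sqrt\tau$.

(2) We prove a convergence bound in which only an initial portion of the local steps contributes a first-order bias. The unscheduled fraction of devices determines the length of this portion. The resulting coefficient in the error floor is exact.

(3) We determine the optimally tuned rate up to absolute constants. It contains a term of order $J^{-1/2}$ that larger batches cannot reduce and that disappears exactly when $m\ge1-1/\tau$.

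(4) For classification, we show that a small group also removes this term, provided no class is over-represented by more than a factor $\tau/(\tau-1)$.

Section II reviews earlier work and Section III gives the model. Section IV contains the convergence analysis. Section V optimizes the stopping time and the learning rate and states the converses. Section VI concludes.

## II. Related Work

Many papers bound the drift caused by local steps. In [3], the deviation from a virtual centralized model is bounded by a quantity exponential in $\tau$. The drift estimates of [4] require $\eta\tau\beta$ to be small. For quadratic losses, local steps act as a preconditioner [5]. Ref. [6] obtains the exact worst-case bias of the fixed point for strongly convex quadratics and for proximal updates, but its result for finitely many gradient steps is limited to quadratics. Our Lemma 1 covers all smooth convex losses.

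Under full participation, convex federated averaging has a drift term of order $J^{-2/3}$ [7], with lower bounds in [8]. The sharpest bounds known to us are those of [9]. The case $m=1$ of our Theorem 4 recovers this known order, and we claim no novelty for that case.

For partial participation, [10] assumes divergence bounds at every model. Refs. [11], [12] control the divergence only during training, as [2] does, but need strong convexity. For general convex losses, Proposition 1 of [2] combined with (1) certifies at best order $J^{-1/3}$, and no vanishing error when $\sigma>0$. Treating a noiseless epoch as a generic inexact gradient step, as in [13], gives order $J^{-1/2}$ at zero CGD. That argument does not see the participation level and does not show whether the rate is necessary.

We borrow three techniques. These are the change of variables in smooth convex interpolation [14], the view of gradients at shifted points as an inexact oracle [15], and the moving comparator for last iterates [16].

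## III. System Model

There are $V$ devices with equally sized datasets and losses $f_v:\mathbb R^d\to\mathbb R$. The global loss is $F=\frac1V\sum_v f_v$.

### A. Federated Averaging

In epoch $j=1,\dots,J$, the server broadcasts $w=w^{(j-1)}$. Device $v$ starts from $x_{v,0}=w$ and computes

$$
x_{v,t+1}=x_{v,t}-\eta\big(\nabla f_v(x_{v,t})+\xi_{v,t}\big),\qquad t=0,\dots,\tau-1,
$$

where $\xi_{v,t}$ is the error of a mini-batch of size $b$. Write $\operatorname{avg}_v$ for the mean over $\Pi^{(j)}$. The new model is $w^{(j)}=\operatorname{avg}_v x_{v,\tau}$.

Put $T=\eta\tau$, $a_v=\nabla f_v(w)$ and $\bar a=\operatorname{avg}_v a_v$. The CGD and the FC difference of [2] are

$$
\Delta^{(j)}=\|\bar a-\nabla F(w)\|,\qquad U_j=\|w^{(j)}-(w-T\nabla F(w))\|.
$$

### B. Communication Model

The channel and the deadline matter only through the groups they permit. We allow any scheduler with $|\Pi^{(j)}|\ge S\ge1$. It may depend on the channels, the losses and the past, but not on the mini-batches of the current epoch. The proof of (1) needs the same independence.

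We write $\mathbb E_j$ for expectation given the past and $\Pi^{(j)}$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## IV. Convergence Analysis

We first describe the possible updates of one device and deduce the exact FC difference. We then isolate the part of this difference that affects the loss. Throughout, $0<\eta\le1/\beta$.

**Assumption 1.** For every device:

1. $f_v$ is convex and $\beta$-smooth.
2. Given the history before a local step, the errors $\xi_{v,t}$ are independent across devices, have mean zero, and have second moment at most $s^2:=\sigma^2/b$.
3. The mini-batch gradient at any point has conditional second moment at most $g^2$.

These are the assumptions used in the proofs of [2]. Item 3 gives $\|\nabla f_v\|\le g$ and lets us take $s\le g$.

For integers $t\ge0$ and real $k\in[0,\tau]$, define

$$
\theta_t=\frac{1-(1-\eta\beta)^t}{2},\qquad \omega_t(k)=\min\{1,(k-t)_+\},\qquad R(k)=\eta\sum_{t<\tau}\omega_t(k)\theta_t .
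$$

The weights $\omega_t(k)$ select the first $k$ steps, interpolating linearly between integers. In particular,

$$
R(\tau)=\frac12\Big(T-\frac{1-(1-\eta\beta)^\tau}{\beta}\Big)\le\min\Big\{\frac{\tau(\tau-1)\eta^2\beta}{4},\frac T2\Big\}.
$$

### A. Local Iteration Bias: A Ball of Possible Updates

**Lemma 1.** *Let $f$ be convex and $\beta$-smooth, and let $x_{t+1}=x_t-\eta(\nabla f(x_t)+\xi_t)$ for arbitrary vectors $\xi_t$. Put $h_t=\nabla f(x_0)+\xi_t$. For every integer $0\le n\le\tau$,*

$$
\Big\|x_0-x_n-\eta\sum_{t<n}(1-\theta_{n-1-t})h_t\Big\|^2\le R(n)\,\eta\sum_{t<n}\theta_{n-1-t}\|h_t\|^2 .
$$

*Proof:* See Appendix A.

Without noise, a device with initial gradient $a$ therefore has $x_0-x_\tau$ in the ball with center $(T-R(\tau))a$ and radius $R(\tau)\|a\|$. The next lemma, with $n=\tau-1$, attains every boundary point.

**Lemma 2.** *Let $a$ be a vector, $u$ a unit vector and $n\ge0$ an integer. There is a convex $\beta$-smooth $f$ with $\|\nabla f\|\le\|a\|$ everywhere whose noiseless iterates from $x_0=0$ satisfy*

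$$
\nabla f(x_t)=a+\theta_{\min\{t,n\}}\big(\|a\|u-a\big).
$$

*If $a\neq0$, then also $\nabla f(yu)=a+\min\{\beta y/(2\|a\|),\theta_n\}(\|a\|u-a)$ for $y\ge0$.*

*Proof:* See Appendix B.

### B. Multi-Level Divergence: The Exact FC Difference

Let $G_t=\operatorname{avg}_v\nabla f_v(x_{v,t})$.

**Lemma 3.** *For every real $k\in[0,\tau]$,*

$$
w-w^{(j)}=(\eta k-R(k))\,\bar a+\eta\sum_{t<\tau}(1-\omega_t(k))G_t+N+Z,
$$

*where $\mathbb E_jN=0$,*

$$
\mathbb E_j\|N\|^2\le \frac{T^2s^2}{|\Pi^{(j)}|\tau},\qquad (\mathbb E_j\|Z\|^2)^{1/2}\le R(k)\operatorname{avg}_v\sqrt{\|a_v\|^2+s^2}.
$$

*Proof:* See Appendix C.

**Theorem 1.** *Under Assumption 1,*

$$
\mathbb E_j[U_j]\le\big\|(T-R(\tau))\bar a-T\nabla F(w)\big\|+R(\tau)\operatorname{avg}_v\sqrt{\|a_v\|^2+s^2}+\frac{T\sigma}{\sqrt{|\Pi^{(j)}|b\tau}}.\tag{2}
$$

*For $\sigma=0$ the bound is exact. Given any group and any vectors $a_1,\dots,a_V$ of norm at most $g$, there are losses satisfying Assumption 1, with these gradients at $w$, for which (2) is an equality.*

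*Proof:* Lemma 3 with $k=\tau$ gives (2). For equality, translate $w$ to the origin. Let $u$ be the direction of $(T-R(\tau))\bar a-T\nabla F(w)$, or any unit vector if this is zero. Give device $v$ the loss of Lemma 2 for $(a_v,u,\tau-1)$. Then

$$
w-w^{(j)}=(T-R(\tau))\bar a+R(\tau)\big(\operatorname{avg}_v\|a_v\|\big)u .\qquad\blacksquare
$$

**Remark 1.** The first two terms of (2) sum to at most

$$
(T-R(\tau))\Delta^{(j)}+R(\tau)\big(\|\nabla F(w)\|+\sqrt{g^2+s^2}\big).
$$

If $\sigma=0$ or $\|\nabla F(w)\|\le g/2$, every term is therefore at most its counterpart in (1). In all cases the bias grows at most linearly in $\tau$.

**Remark 2.** The exact worst case also depends on individual gradient norms. At a stationary point of $F$, a noiseless pair with gradients $\pm a$ has zero CGD and worst-case FC difference $R(\tau)\|a\|$. A single device with gradient $a'$ has $T\|a'\|$. The pair is preferable exactly when $R(\tau)\|a\|<T\|a'\|$.

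### C. Effective Bias: The Role of Unscheduled Devices

Let $F_\Pi=\operatorname{avg}_vf_v$. Call $m\in[0,1]$ *admissible* if, in every epoch, $F-mF_\Pi$ is convex and $(1-m)\beta$-smooth. The participation level $m=S/V$ is admissible, because $F-mF_\Pi$ is then a nonnegative combination of the $f_v$ with total weight $1-m$.

A gradient taken at a drifted point still supports that device's own loss. Drift causes a first-order error only when the group stands in for the remainder $F-mF_\Pi$. We assign this role to the earliest steps, which have drifted least. Fix an admissible $m$ and define $k,T_e,\gamma$ by

$$
k=(1-m)\tau+\frac{mR(k)}{\eta},\qquad T_e=T-R(k),\qquad \gamma=\frac{R(k)}{T_e}.\tag{3}
$$

Also put

$$
\psi=(1-m)\big(1-m-\tfrac1\tau\big)_+,\qquad \kappa=\min\{1,\beta T\}.
$$

**Lemma 4.** *Equation (3) has a unique solution $k\in[0,\tau]$. Moreover, $T/2\le T_e\le T$ and*

$$
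\psi\kappa/8\le\gamma\le\min\{4\psi\beta T,\;1-m\}.
$$

*In particular, $\gamma=0$ if and only if $m\ge1-1/\tau$.*

*Proof:* See Appendix D.

Set $\varepsilon_j=\|\Delta^{(j)}\|_{L^2}+\gamma\sqrt{g^2+s^2}$ and $\delta=2\eta s^2/S+2\beta T^2g^2$.

**Lemma 5.** *Let $z$ be square integrable and determined before epoch $j$. With $r=\|w^{(j-1)}-z\|_{L^2}$ and $r'=\|w^{(j)}-z\|_{L^2}$,*

$$
\mathbb E[F(w^{(j)})-F(z)]\le\frac{r'(r+T_e\varepsilon_j-r')}{T_e}+\delta .
$$

*Proof:* See Appendix E.

**Theorem 2.** *Let Assumption 1 hold, and let $F$ have a minimizer $w^*$ with $\|w^{(0)}-w^*\|\le D$. Suppose $\frac1J\sum_j\mathbb E(\Delta^{(j)})^2\le\Delta^2$. Put $\varepsilon=\Delta+\gamma\sqrt{g^2+s^2}$ and $\bar w=\frac1J\sum_{j=1}^Jw^{(j)}$. Then*

$$
\mathbb EF(w^{(J)})-F(w^*)\le\frac{D^2}{2T_eJ}+\frac{T_eJ\varepsilon^2}{2}+(1+\ln J)\,\delta,\tag{4}
$$

$$
\mathbb EF(\bar w)-F(w^*)\le\frac{D^2}{T_eJ}+2T_eJ\varepsilon^2+2\delta .\tag{5}
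$$

*Proof:* See Appendix F.

**Remark 3.** After division by $T$, (1) adds $(\tau-1)\eta\beta g/2$ to the CGD. The noiseless case of Theorem 2 adds $\gamma g$ instead, and the rest of the drift enters only through $\delta$. For $\eta=1/\beta$, solving (3) gives

$$
\gamma=\frac{((1-m)\tau-1)_+}{\tau+1}.
$$

With $\tau=5$, the coefficient in (1) is $2$, while $\gamma=1/4$ at $m=1/2$ and $\gamma=0$ at $m=4/5$.

## V. Optimization Problem

We now ask for the best guarantee that a bound on the CGD can provide. In Sections V-A and V-B, $m=S/V$ and $S$ is even. An *instance* consists of losses, noise and a schedule that satisfy the hypotheses of Theorem 2.

### A. Optimal Stopping Time: The Exact Error Floor

Let $\sigma=0$, $\Delta^{(j)}\le\Delta$ for all $j$, and $\varepsilon>0$. Taking $J=\lceil D/(T_e\varepsilon)\rceil$ in (4) gives error at most

$$
(\Delta+\gamma g)D+O(\log D)
$$

as $D\to\infty$ with the other parameters fixed. The coefficient of $D$ cannot be reduced.

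**Theorem 3.** *Let $\sigma=0$, $m<1$, $D\ge g/\beta$ and $0\le\Delta\le(1-m)(1-\kappa)g$. There is an instance in $\mathbb R^2$ such that, in every epoch, $\Delta^{(j)}=\Delta$ and*

$$
F(w^{(j)})-F(w^*)\ge(\Delta+\gamma g)(D-g/\beta).
$$

*Proof:* See Appendix G.

### B. Optimal Learning Rate: The Participation Threshold

Define

$$
\Phi=\underbrace{\Delta D}_{\Phi_1}+\underbrace{\frac{\sigma D}{\sqrt{Sb\tau J}}}_{\Phi_2}+\underbrace{\sqrt{\frac{\psi\beta gD^3}{J}}}_{\Phi_3}+\underbrace{\Big(\frac{\beta g^2D^4}{J^2}\Big)^{1/3}}_{\Phi_4}.
$$

The CGD never exceeds $2(1-m)g$, so we assume $\Delta\le2(1-m)g$.

**Theorem 4.** *Let $\tau\ge2$ and $\beta D^2/J\le\Phi\le\min\{gD,\beta D^2\}$.*

1. *With $\eta=D^2/(\tau J\Phi)$, on every instance, the expected error of $\bar w$ is at most $130\Phi$. That of $w^{(J)}$ is at most $33\Phi+2(1+\ln J)(\Phi_2+\Phi_4)$.*
2. *For every $\eta\le1/\beta$ and either output, some instance in $\mathbb R^2$ has expected error at least $c_0\Phi$, where $c_0>0$ is an absolute constant.*

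*Proof:* See Appendix H.

The lower restriction on $\Phi$ holds whenever $J\ge(\beta D/g)^2$. The upper restriction excludes only accuracies that the initial model already has.

For $\Delta=\sigma=0$, the optimal order is thus $J^{-2/3}$ when $m\ge1-1/\tau$ and $J^{-1/2}$ otherwise. The instance that forces $\Phi_3$ has zero CGD in every epoch, so even exact minimization of the CGD does not rule this term out.

### C. Small Groups in the Classification Problem

As in [2], let $f_v=\sum_cp_{v,c}F_c$ and $F=\sum_cp_cF_c$, where $F_c$ is the loss of class $c$. Let $q_c^{(j)}=\operatorname{avg}_vp_{v,c}$ be the label distribution of the group.

**Proposition 1.** *If the $F_c$ are convex and $\beta$-smooth, Theorem 2 holds for every $m\in[0,1]$ such that $mq_c^{(j)}\le p_c$ for all $c,j$. In particular, for $\tau\ge2$ it holds with $\gamma=0$ whenever $q_c^{(j)}\le\frac{\tau}{\tau-1}p_c$ for all $c,j$.*

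*Proof:* The function $F-mF_\Pi=\sum_c(p_c-mq_c^{(j)})F_c$ has nonnegative weights summing to $1-m$, so $m$ is admissible. For the last claim, take $m=1-1/\tau$. ∎

A scheduler can therefore remove the first-order bias by capping the share of each class, however few devices it schedules.

## VI. Conclusion

We have determined the worst-case FC difference of convex FL and the part of it that limits convergence. Scheduling affects the local iteration bias through an explicit coefficient, which vanishes at participation $1-1/\tau$. The exactness statements concern noiseless training. With noise, the rate of the averaged model is tight up to absolute constants. The lower bounds assume a constant learning rate, and non-convex losses are not treated.

## Appendix A: Proof of Lemma 1

Put $\varrho=1-\eta\beta\ge0$ and

$$
d_t=\nabla f(x_t)-\nabla f(x_0),\qquad y_t=x_t-\frac{d_t}{\beta},\qquad \zeta_t=\frac{\varrho d_t-d_{t+1}}{\eta\beta},
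$$

$$
B_t=f(x_t)-f(x_0)-\langle\nabla f(x_0),x_t-x_0\rangle-\frac{\|d_t\|^2}{2\beta}.
$$

A convex $\beta$-smooth function satisfies [14]

$$
f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\frac{\|\nabla f(x)-\nabla f(x')\|^2}{2\beta}.
$$

At $(x,x')=(x_i,x_t)$, this reads $B_i-B_t\ge\langle d_t,y_i-y_t\rangle$. Taking $t=0$ gives $B_i\ge B_0=0$. Taking consecutive indices gives

$$
\langle d_{t+1},y_{t+1}-y_t\rangle\ge B_{t+1}-B_t\ge\langle d_t,y_{t+1}-y_t\rangle.\tag{6}
$$

Since $x_{t+1}-x_t=-\eta(h_t+d_t)$, the definitions yield

$$
y_{t+1}-y_t=-\eta(h_t-\zeta_t),\qquad -\zeta_t=d_{t+1}+\frac{\varrho}{\eta\beta}(d_{t+1}-d_t).
$$

By (6), $\eta\langle\zeta_t,h_t-\zeta_t\rangle\ge B_{t+1}-B_t$. Hence every partial sum $\sum_{t<l}\langle\zeta_t,h_t-\zeta_t\rangle$ is nonnegative.

The weights $\theta_{n-1-t}$ are nonnegative and nonincreasing in $t$. Summation by parts gives $\sum_{t<n}\theta_{n-1-t}\langle\zeta_t,h_t-\zeta_t\rangle\ge0$, which is equivalent to

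$$
\sum_{t<n}\theta_{n-1-t}\|h_t-2\zeta_t\|^2\le\sum_{t<n}\theta_{n-1-t}\|h_t\|^2.\tag{7}
$$

Solving $d_{t+1}=\varrho d_t-\eta\beta\zeta_t$ from $d_0=0$ gives $\sum_{t<n}d_t=-2\sum_{t<n}\theta_{n-1-t}\zeta_t$. The vector on the left of the lemma therefore equals $\eta\sum_{t<n}\theta_{n-1-t}(h_t-2\zeta_t)$. The Cauchy–Schwarz inequality and (7) finish the proof. ∎

## Appendix B: Proof of Lemma 2

Let $e=\|a\|u-a$. If $e=0$, take $f(x)=\langle a,x\rangle$. Otherwise, let $\operatorname{clip}(y,p,q)$ denote the projection of $y$ onto $[p,q]$, and define $f$ by $f(0)=0$ and

$$
\nabla f(x)=a+\operatorname{clip}\big(\beta\langle e,x\rangle/\|e\|^2,\,0,\,\theta_n\big)\,e .
$$

This $f$ is convex and $\beta$-smooth. Its gradient is a convex combination of $a$ and $\|a\|u$, so it has norm at most $\|a\|$.

We have $\|e\|^2=-2\langle a,e\rangle=2\|a\|\langle e,u\rangle$. By the first identity, $\lambda_t=\beta\langle e,x_t\rangle/\|e\|^2$ satisfies

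$$
\lambda_0=0,\qquad\lambda_{t+1}=\lambda_t+\eta\beta\big(\tfrac12-\operatorname{clip}(\lambda_t,0,\theta_n)\big).
$$

Thus $\lambda_t=\theta_t$ for $t\le n$, and $\lambda_t\ge\theta_n$ afterwards. The second identity gives the formula on the ray. ∎

## Appendix C: Proof of Lemma 3

Conditionally on the past and the group, $\mathbb E_j\|a_v+\xi_{v,t}\|^2\le\|a_v\|^2+s^2$. For integer $n$, Lemma 1 therefore gives

$$
w-x_{v,n}=(\eta n-R(n))a_v+\eta\sum_{t<n}(1-\theta_{n-1-t})\xi_{v,t}+Z_{v,n},
$$

with $(\mathbb E_j\|Z_{v,n}\|^2)^{1/2}\le R(n)\sqrt{\|a_v\|^2+s^2}$.

Interpolate linearly between the integers adjacent to $k$ and average over the group. With $\bar\xi_t=\operatorname{avg}_v\xi_{v,t}$, the left side becomes $\eta\sum_t\omega_t(k)(G_t+\bar\xi_t)$. Adding $\eta\sum_t(1-\omega_t(k))(G_t+\bar\xi_t)$ to both sides gives the stated identity, with $N=\eta\sum_tc_t\bar\xi_t$ for deterministic $c_t\in[0,1]$.

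The $\bar\xi_t$ are martingale differences with second moment at most $s^2/|\Pi^{(j)}|$, which gives the claims on $N$. Minkowski's inequality gives the claim on $Z$. ∎

## Appendix D: Proof of Lemma 4

Let $k_0=(1-m)\tau$. The continuous function $k\mapsto k-mR(k)/\eta$ vanishes at $0$, has slope at least $1/2$, and is at least $(1-m/2)\tau\ge k_0$ at $\tau$. So (3) has a unique solution, and $k\ge k_0$.

For $0\le t<\tau$, the inequalities $1-\eta\beta t\le(1-\eta\beta)^t\le e^{-\eta\beta t}$ give

$$
\frac{\kappa t}{4\tau}\le\theta_t\le\frac{\min\{1,\eta\beta t\}}2\le\frac\kappa2.\tag{8}
$$

As $\theta_0=0$, we have $R(k)\le\eta(k-1)_+/2$, and hence $T_e\ge T/2$. Equation (3) can be rewritten as

$$
\eta(\tau-k)=mT_e,\qquad \eta k-R(k)=(1-m)T_e.\tag{9}
$$

Since $R(k)\le\eta k-R(k)$, this gives $\gamma\le1-m$.

If $k_0\le1$, then $k=k_0$ and $\gamma=\psi=0$. Otherwise $k-1\le k_0-1+(k-1)/2$, so $k-1\le2(k_0-1)$ and $k\le2k_0$. Also,

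$$
k(k-1)/2\le\sum_tt\,\omega_t(k)\le k(k-1),\qquad k_0(k_0-1)=\psi\tau^2 .
$$

With (8), these give $\psi\kappa T/8\le R(k)\le2\psi\beta T^2$. Divide by $T_e$. ∎

## Appendix E: Proof of Lemma 5

Let $Q=F-mF_\Pi$ and $\mu_t=\eta(1-\omega_t(k))/T_e$. By (9), $\sum_t\mu_t=m$. Convexity shows that the affine function

$$
\ell(x)=Q(w)+\langle\nabla Q(w),x-w\rangle+\sum_t\mu_t\operatorname{avg}_v\big[f_v(x_{v,t})+\langle\nabla f_v(x_{v,t}),x-x_{v,t}\rangle\big]
$$

lies below $F$. Therefore

$$
F(w^{(j)})-F(z)\le F(w^{(j)})-\ell(w^{(j)})+\langle\nabla\ell,w^{(j)}-z\rangle.\tag{10}
$$

Each local step has conditional second moment at most $\eta^2g^2$. With $\bar x_t=\operatorname{avg}_vx_{v,t}$, it follows that

$$
\mathbb E\operatorname{avg}_v\|w^{(j)}-x_{v,t}\|^2\le\mathbb E\|w^{(j)}-\bar x_t\|^2+\mathbb E\operatorname{avg}_v\|x_{v,t}-w\|^2\le\eta^2g^2\big((\tau-t)^2+t^2\big)\le T^2g^2 .
$$

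The case $t=0$ bounds $\mathbb E\|w^{(j)}-w\|^2$. Smoothness of $Q$ and the $f_v$ now gives $\mathbb E[F(w^{(j)})-\ell(w^{(j)})]\le\beta T^2g^2/2$.

Next, $\nabla\ell=\nabla F(w)-m\bar a+\sum_t\mu_tG_t$. By Lemma 3 and (9),

$$
\nabla\ell=\frac{w-w^{(j)}-N}{T_e}+e_j,\qquad e_j=\nabla F(w)-\bar a-\frac{Z}{T_e},\qquad\|e_j\|_{L^2}\le\varepsilon_j .
$$

The Cauchy–Schwarz inequality gives

$$
\mathbb E\langle w-w^{(j)}+T_ee_j,\,w^{(j)}-z\rangle\le r'(r+T_e\varepsilon_j-r').
$$

It remains to treat $N$. We have $w-w^{(j)}=T\bar a+\eta\sum_t\bar\xi_t+\eta\sum_t(G_t-\bar a)$ and $\|G_t-\bar a\|_{L^2}\le\beta\eta tg$. Since $\mathbb E_jN=0$, the vector $w-z-T\bar a$ contributes nothing in expectation. Using $T_e\ge T/2$ and $s\le g$,

$$
-\frac{\mathbb E\langle N,w^{(j)}-z\rangle}{T_e}\le\frac{2s}{\sqrt{S\tau}}\Big(\frac{Ts}{\sqrt{S\tau}}+\frac{\beta T^2g}{2}\Big)\le\frac{2\eta s^2}{S}+\beta T^2g^2.
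$$

Substitute the three estimates into (10). ∎

## Appendix F: Proof of Theorem 2

Minkowski's inequality gives $\sum_j\varepsilon_j^2\le J\varepsilon^2$.

*Last model.* Let $z_0=w^*$. For $j\ge1$, put $n=J-j+1$ and $z_j=(1-\frac1n)z_{j-1}+\frac1nw^{(j)}$, so that $z_J=w^{(J)}$. Define

$$
P_j=\mathbb EF(z_j)+\frac{\|w^{(j)}-z_j\|_{L^2}^2}{2(J-j)T_e},
$$

omitting the second term for $j=J$.

Apply Lemma 5 with $z=z_{j-1}$. The second term of $P_j$ equals $(n-1)r'^2/(2n^2T_e)$. By convexity of $F$,

$$
\begin{aligned}
P_j-\mathbb EF(z_{j-1})-\frac\delta n&\le\frac1{T_e}\Big[\frac{r'}{n}(r+T_e\varepsilon_j)-\frac{n+1}{2}\Big(\frac{r'}{n}\Big)^2\Big]\\
&\le\frac{(r+T_e\varepsilon_j)^2}{2(n+1)T_e}\le\frac{r^2}{2nT_e}+\frac{T_e\varepsilon_j^2}{2}.
\end{aligned}
$$

Thus $P_j\le P_{j-1}+T_e\varepsilon_j^2/2+\delta/n$. Summing over $j$ proves (4).

*Averaged model.* Put $r_j=\|w^{(j)}-w^*\|_{L^2}$, $M=\max_{0\le j\le J}r_j$ and $A_j=\mathbb EF(w^{(j)})-F(w^*)\ge0$. Lemma 5 with $z=w^*$ gives

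$$
2T_eA_j+r_j^2\le r_{j-1}^2+2T_e\varepsilon_jM+2T_e\delta .
$$

Let $K=D^2+2T_e^2J^2\varepsilon^2+2T_eJ\delta$. Summing and using $\sum_j\varepsilon_j\le J\varepsilon$, we get

$$
2T_e\sum_{j\le l}A_j+r_l^2\le K+M^2/2\qquad(0\le l\le J).
$$

Hence $M^2\le2K$ and $\sum_jA_j\le K/T_e$. Jensen's inequality gives (5). ∎

## Appendix G: Proof of Theorem 3

*A group that stalls.* Fix $0<\Gamma\le g$ and an integer $0\le n<\tau$. Put

$$
\bar\theta=\frac1\tau\sum_{t<\tau}\theta_{\min\{t,n\}},\qquad \nu=\frac{\bar\theta}{1-\bar\theta}.
$$

By (8), $0\le\nu\le\kappa\le1$. Let $f_\pm$ be the losses of Appendix B for $u=(0,1)$ and $a_\pm=\Gamma(\pm\sqrt{1-\nu^2},-\nu)$. Give each loss to $S/2$ devices, schedule these devices in every epoch, and start at the origin.

The mean update is $T\Gamma(\nu-(1+\nu)\bar\theta)u=0$, so the global model never moves. The group loss is even in the first coordinate. Its restriction $P(y)$ to the second axis satisfies

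$$
P'(y)=-\Gamma\nu+(1+\nu)\min\{\beta y/2,\theta_n\Gamma\},\qquad y\ge0.\tag{11}
$$

*The remaining devices.* Take $n=\lceil k\rceil-1$ and $a_0=\Gamma\nu+\Delta'/(1-m)$, where $\Delta'\ge0$. Suppose that

$$
a_0\le\min\{g,\beta D\},\qquad\kappa\Gamma\le\beta D.\tag{12}
$$

Give every unscheduled device a loss that depends only on $y$ and has derivative $-\operatorname{clip}(\beta(D-y),0,a_0)$. Assumption 1 holds, and the CGD at the origin is $\Delta'$.

Because $F$ is convex and even in the first coordinate, it suffices to minimize it along the second axis. Its derivative there is nonpositive at $0$. By (8), (11) and (12), the derivative at $D$ is $m\Gamma(1+\nu)(\theta_n-\bar\theta)\ge0$. So $F$ has a minimizer within distance $D$.

For this $n$, we have $\theta_{\min\{t,n\}}=\omega_t(k)\theta_t+(1-\omega_t(k))\theta_n$. By (9), $T\bar\theta=R(k)+mT_e\theta_n$, and therefore

$$
\nu-m(1+\nu)\theta_n=\frac{\bar\theta-m\theta_n}{1-\bar\theta}=\frac{R(k)(1-m\theta_n)}{T_e(1-m\theta_n)}=\gamma .
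$$

The derivative of $F$ along the axis is thus at most $-(\Delta'+\gamma\Gamma)$ on $[0,D-a_0/\beta]$. Consequently,

$$
F(0)-F(w^*)\ge(\Delta'+\gamma\Gamma)(D-a_0/\beta).\tag{13}
$$

Under the hypotheses of the theorem, $\Gamma=g$ and $\Delta'=\Delta$ satisfy (12), and (13) gives the claim. ∎

## Appendix H: Proof of Theorem 4

Let $T_*=D^2/(J\Phi)$. The hypothesis gives $\beta T_*\le1$. Also $\Phi^3\ge\Phi_4^3\ge\Phi(gD/J)^2$, so $gT_*\le D$.

*Upper bound.* Take $T=T_*$, so that $\eta\le1/\beta$. Lemma 4 and $s\le g$ give $\varepsilon^2\le2\Delta^2+64\psi^2\beta^2T^2g^2$. Therefore

$$
\frac{D^2}{T_eJ}\le2\Phi,\qquad T_eJ\varepsilon^2\le\frac{2\Phi_1^2}{\Phi}+\frac{64\Phi_3^4}{\Phi^3},\qquad\delta=\frac{2\Phi_2^2}{\Phi}+\frac{2\Phi_4^3}{\Phi^2}.
$$

Substitute these into (4) and (5), using $\Phi_i\le\Phi$.

*Lower bound.* All instances start at the origin and schedule a fixed group. They are noiseless unless stated otherwise. Define $H_a$ by $H_a(0)=0$ and $H_a'(y)=\operatorname{clip}(\beta y,-a,a)$. Then $H_a(y)\ge a|y|/2$ for $|y|\ge a/\beta$.

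Suppose $T\le T_*$. Give every device the loss $H_a(y-D)$ with $a=\Phi/(2D)\le\min\{g,\beta D\}/2$. Every model satisfies $y\le TJa\le D/2$, so the error is at least $\Phi/8$.

Now suppose $T>T_*$. We give an instance for each nonzero $\Phi_i$.

1. *Device-level CGD.* Let $a=\Delta/4$. Give scheduled devices $H_a(y-D)+ay$ and the others $H_a(y-D)-may/(1-m)$. All gradients are bounded by $g$, the CGD is $a$, and the model never moves. The error is $H_a(D)\ge\Phi_1/8$.

2. *Sampling.* We use the standard two-point argument. Let $a=\Phi_2/(4D)$. Give all devices $H_a(y-D)$, or give all devices $H_a(y+D)$, with Gaussian mini-batch noise of variance $s^2/4$. Assumption 1 holds because $a^2+s^2/4\le g^2$. The Kullback–Leibler divergence between the two laws of the $S\tau J$ gradients is at most $8S\tau Ja^2/s^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. In one of the two instances, the output is therefore at distance at least $D$ from the minimizer with probability at least $1/4$. The expected error is at least $\Phi_2/32$.

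3. *First-order bias.* Use Appendix G with $\Delta'=0$ and $\Gamma=\beta gT_*/(2\kappa)$. Since $\kappa\ge\beta T_*$, we have $\Gamma\le g$. Also $a_0\le\kappa\Gamma\le\beta D/2$, so (12) holds. By (13) and Lemma 4, the error is at least $\psi\kappa\Gamma D/16=\Phi_3^2/(32\Phi)$.

4. *Second-order bias.* Use the stalling group of Appendix G with the same $\Gamma$ and $n=\tau-1$, and give the group loss to every unscheduled device. The CGD is zero. By (11), a minimizer is at $y=2\Gamma\bar\theta/\beta\le D$, and the error is $\Gamma^2\nu\bar\theta/\beta$. By (8), $\nu\ge\bar\theta\ge\kappa/16$. The error is therefore at least $\Phi_4^3/(1024\Phi^2)$.

At least one $\Phi_i$ is at least $\Phi/4$, which completes the proof. ∎
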